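# The Sample Complexity of Static Contrastive Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive objective compares each observed label with sets of other labels. It is *static* if the sets and their weights are chosen before the data are seen. We determine how the size of the sets trades off against the number of examples. Throughout, the objective is maximized without regularization, the model parameters are unbounded, and error is measured in total variation. For every $\delta>0$ and large $n$, a static objective that learns all $n$-variable Boltzmann machines to a small constant error $\varepsilon(\delta)$, from $m$ examples and with sets of size at most $k$, must have $mk>2^{(1-\delta)n}$. This holds for any number of sets and any nonnegative weights. The exponent is optimal for every $k\ge2$. With sets of subexponential size, even naive Bayes requires $2^{(1-\delta)n}$ examples. Finally, for each $\alpha\in(0,1)$ we construct a twelve-parameter model on $N+14$ labels. At a small constant error, maximum likelihood learns it from $O(1)$ examples, while static objectives with sets of size at most $N^\alpha$ need $\Omega(N^{1-\alpha})$. This is tight up to a factor of $\log N$.

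## 1. Introduction

Pseudo-likelihood (Besag, 1975) compares an observed label only with its neighbors, so it can misjudge the relative weights of distant modes. Vickrey, Lin & Koller (2010) proposed comparing it with arbitrary sets of labels. They proved that, for a well-specified model, any such objective whose sets connect the label space is asymptotically consistent. They also showed that static objectives have unbiased gradients, and demonstrated on a chain that one well-chosen non-local set can repair pseudo-likelihood.

We ask how far these results can be strengthened toward a bound on the number of examples. Could well-designed sets and weights learn a whole model family nearly as quickly as maximum likelihood?

If the number of sets is limited, one can look for two modes that are never compared. We impose no such limit. The designer knows the model and the sample size, may compare every pair of labels, and may use weights on any scale. Only the size $k$ of a single set is restricted. We prove the following for unregularized static objectives, unbounded parameters, and sufficiently small constant error.

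- On fully connected Boltzmann machines with $n$ variables, $mk>2^{(1-\delta)n}$ is necessary (Theorem 1) and $mk=O(n^32^n)$ is sufficient (Theorem 3). The lower bound also holds when $k$ counts the sum-product operations used to evaluate each contrastive partition function (Corollary 1).
- On naive Bayes with $n$ binary features, sets of size $2^{o(n)}$ require $2^{(1-\delta)n}$ examples (Theorem 2). A histogram that ignores the model needs only $O(2^n)$.
- The gap does not require many parameters. It occurs with twelve, and there our bounds match up to a logarithm (Theorem 4).

The cause is the non-local comparisons themselves. Consider a label $h$ that is too rare to be observed, but is more probable than the individual labels of some diffuse mode. Examples from that mode lose their comparisons with $h$, and push down the mode that contains $h$. In expectation this push is cancelled by occasional observations of $h$. In a sample of realistic size those observations never occur. We show that no choice of weights corrects this for all distributions in the model at once.

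## 2. Static Contrastive Objectives

Let $\mathcal Y$ be a finite label space with features $\mathbf f:\mathcal Y\to\mathbb R^R$, and let $P_\theta(y)\propto e^{\theta^T\mathbf f(y)}$ for $\theta\in\mathbb R^R$. A *score* is a function of the form $\theta^T\mathbf f+\text{constant}$. The data $D=(y^1,\dots,y^m)$ are drawn independently from some $P_{\theta^*}$. We omit input variables, since conditional models contain this case.

**Definition 1.** *A static objective is given by weights $w(y,S)\ge0$, for $y\in S\subseteq\mathcal Y$, that do not depend on $D$:*
$$C(\theta;D)=\sum_{i=1}^m\sum_S w(y^i,S)\log P_\theta(y^i\mid S).$$
*We put $w(y,S)=0$ for $y\notin S$. The objective has set size at most $k$ if $w(y,S)=0$ whenever $|S|>k$.*

A maximizer may not exist or may not be unique, so we define success through suprema.

**Definition 2.** *$C$ is $\varepsilon$-accurate for $P$ on $D$ if*
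$$\sup\{C(\theta;D):\mathrm{TV}(P_\theta,P)>\varepsilon\}<\sup_\theta C(\theta;D).$$
*It $(m,\varepsilon,p)$-learns the model if, for every $\theta^*$, it is $\varepsilon$-accurate for $P_{\theta^*}$ with probability at least $p$ on $m$ examples.*

By concavity, an objective with a unique maximizer at distance less than $\varepsilon$ is $\varepsilon$-accurate. Ties count against the objective, since otherwise $C\equiv0$ would succeed.

### 2.1. Related Learning Methods

The static objectives of Vickrey et al. are the case in which $w(y,S)$ is the same for all $y\in S$. They include likelihood, pseudo-likelihood, and weighted pseudo-likelihood with arbitrary blocks. By letting the weight depend on $y$, we also cover the fully observed form of contrastive estimation (Smith & Eisner, 2005), where each label has its own neighborhood. Our lower bounds hold for the larger class, and our upper bound uses the smaller one.

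### 2.2. Faces

A *face* is a nonempty set $F\subseteq\mathcal Y$ that is the zero set of a nonnegative score. Its *face model* consists of the distributions $P^F_\theta=P_\theta(\cdot\mid F)$. These are the standard limit points of an exponential family (Csiszár & Matúš, 2005). A face of a face model is again a face: add a large multiple of the first defining score to the second. Let $C_F$ be $C$ with each $S$ replaced by $S\cap F$.

**Lemma 1.** *Suppose $C$ $(m,\varepsilon/2,p)$-learns the model, and let $F$ be a face.*

*i. $C_F$ $(m,\varepsilon,p)$-learns the face model.*

*ii. If $p\ge2/3$ and the face model contains two distributions at distance $3\varepsilon$, then $m\ge1/(9\varepsilon)$.*

*Proof.* Let $g$ define $F$, and let $P_{\theta,t}\propto P_\theta e^{-tg}$. This distribution is in the model and tends to $P^F_\theta$ as $t\to\infty$. For data in $F$ we have $C(\theta;D)\le C_F(\theta;D)$, and the value of $C$ at $P_{\theta,t}$ tends to $C_F(\theta;D)$. So the two objectives have the same supremum.

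Take $t$ with $\mathrm{TV}(P_{\theta^*,t},P^F_{\theta^*})\le\varepsilon/2$. Suppose $D\in F^m$ and $C$ is $\varepsilon/2$-accurate for $P_{\theta^*,t}$ on $D$. If $\mathrm{TV}(P^F_\theta,P^F_{\theta^*})>\varepsilon$, then $\mathrm{TV}(P_{\theta,t'},P_{\theta^*,t})>\varepsilon/2$ for all large $t'$. Thus $C_F(\theta;D)$ is at most the restricted supremum of $C$ in Definition 2, and $C_F$ is $\varepsilon$-accurate for $P^F_{\theta^*}$ on $D$. Drawing $D$ from $P_{\theta^*,t}$ and letting $t\to\infty$ proves (i).

For (ii), on no data set is $C_F$ $\varepsilon$-accurate for both distributions. Their $m$-fold products are therefore at distance at least $1/3$. That distance is at most $3\varepsilon m$. ∎

## 3. Analyzing the Weights

Fix disjoint nonempty sets $B,H\subseteq\mathcal Y$ such that some score equals $0$ on $B$ and $1$ on $H$. The set $B$ will be the diffuse mode. For a distribution $\mu$ on $H$, write $P_\mu=\frac12\mathrm{Unif}(B)+\frac12\mu$. Define
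$$r_S=\frac{|S\cap B|}{|B|},\qquad K(h)=\sum_S w(h,S)\,r_S,$$
$$a_S=\sum_{i:\,y^i\in B}w(y^i,S),\qquad A(E)=\sum_{S:\,S\cap E\ne\emptyset}a_S,$$
for $h\in H$ and $E\subseteq H$, and abbreviate $A(\{h\})$ to $A(h)$. Intuitively, $A(h)$ measures how hard the examples in $B$ push $h$ down, and $K(h)$ measures how hard one observation of $h$ pushes back.

We use three observations repeatedly.

**Balance.** If $\hat P$ maximizes the objective, on the whole model or on a face, then differentiating in the direction of any score $g$ gives
$$\sum_i\sum_S w(y^i,S)\big(g(y^i)-E_{\hat P}[g\mid S]\big)=0.\tag{1}$$

**Positivity.** If $F=B\cup\{h\}$ is a face and $C_F$ is $\varepsilon$-accurate for $P_{\delta_h}$ on some data set, with $\varepsilon<1/4$, then $K(h)>0$. Otherwise the observations of $h$ contribute nothing to $C_F$. The probability of $h$ could then be sent to zero, from any starting point, without lowering the objective.

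**Coupling.** We can draw data sets for all $\mu$ on one probability space. Toss $m$ fair coins. For each tail draw a uniform label from $B$, shared by all the data sets. For each head draw a label from $\mu$. The numbers $a_S$ are then the same for all $\mu$.

**Definition 3.** *A distribution $\mu$ on $H$ is $(\varepsilon,\Lambda)$-rigid if $B\cup\operatorname{supp}\mu$ is a face, $P_\mu$ belongs to its face model, and every member of that face model within distance $\varepsilon$ of $P_\mu$ agrees with $P_\mu$ up to a factor $\Lambda$ at every label.*

The next lemma removes the weights from the problem. It concerns a random mode whose observed labels lie in a small set $V_\omega$. A measure $\nu_\omega$ is spread over labels that are probable enough to win comparisons against $B$.

**Lemma 2.** *Let $\beta=k/|B|\le1$, $\varepsilon\le1/900$ and $v,\chi>0$. Let a random variable $\omega$ with finitely many values specify a distribution $\mu_\omega$ on $H$, a set $V_\omega\subseteq H$, and a nonnegative measure $\nu_\omega$ on $H$. Suppose that*

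*i. every $\mu_\omega$, and every point mass $\delta_h$ with $h\in H$, is $(\varepsilon,\Lambda)$-rigid;*

*ii. $m\,\mu_\omega(H\setminus V_\omega)\le1/20$ for all $\omega$, and $\Pr(h\in V_\omega)\le v/|H|$ for all $h$;*

*iii. $\nu_\omega$ is supported on $U_\omega=\{h:\mu_\omega(h)\ge\beta\}$, and $E\,\nu_\omega(h)\ge1/(2|H|)$ for all $h$;*

*iv. $E\,\nu_\omega(T)^2\le\chi|T|/|H|$ for all $T\subseteq H$ with $|T|\le k$.*

*If a static objective with set size at most $k$ $(m,\varepsilon/2,2/3)$-learns the model, then $192\,\Lambda^8\sqrt{\chi v}\ge1$.*

*Proof.* By Lemma 1, the objective learns every face model with error $\varepsilon$, and $m\ge100$. Let $\bar K$ be the average of $K(h)$ over $H$. It is positive by the positivity observation. Couple the data sets as above, with the coins and the labels from $B$ independent of $\omega$. Let $m_1$ be the number of heads. Hoeffding's inequality gives $\Pr(m_1<m/4)<1/100$.

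Suppose the objective on the face is $\varepsilon$-accurate for $P_\mu$, with $\mu$ rigid. By rigidity, the distributions within distance $\varepsilon$ form a compact set, so it contains a maximizer $\hat P$. Apply (1) with the score that indicates $H$. Probabilities conditional on $S$ under $\hat P$ and $P_\mu$ agree up to a factor $\Lambda^2$. Hence the two quantities
$$\sum_S a_S\frac{\mu(S)}{\mu(S)+r_S}\qquad\text{and}\qquad\sum_{i:\,y^i\in H}\sum_S w(y^i,S)\frac{r_S}{\mu(S)+r_S}\tag{2}$$
agree up to a factor $\Lambda^4$.

Let $G\subseteq H$ be the set of $h$ for which the objective is accurate on the data set for $\delta_h$. The pair $(G,(a_S)_S)$ is independent of $\omega$. Since $r_S\le1$, (2) gives
$$\frac{m_1K(h)}{2\Lambda^4}\le A(h)\le2\Lambda^4mK(h)\qquad(h\in G).\tag{3}$$

Let $I$ indicate the event that the objective is accurate on the data set for $\mu_\omega$ and that all of its examples from $H$ lie in $V_\omega$. A set $S$ of size at most $k$ that meets $U_\omega$ has $\mu_\omega(S)\ge\beta\ge r_S$. So (2) gives
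$$I\,A(U_\omega)\le2\Lambda^4\sum_{i:\,y^i\in V_\omega}\frac{K(y^i)}{\mu_\omega(y^i)}.$$
Given $\omega$, the sum has expectation at most $\frac m2\sum_{h\in V_\omega}K(h)$. By (ii),
$$E[I\,A(U_\omega)]\le\Lambda^4mv\bar K.\tag{4}$$

We now bound the expectation of
$$X=I\sum_{h\in G}\nu_\omega(h)A(h)=I\sum_S a_S\,\nu_\omega(S\cap G)$$
from both sides. For fixed $\omega$ and $h$, the events $I=1$, $h\in G$ and $m_1\ge m/4$ hold together with probability at least $1-\frac13-\frac1{20}-\frac13-\frac1{100}>\frac14$. By (3) and (iii),
$$EX\ge\frac{m\bar K}{64\Lambda^4}.$$
In the other direction, for any $\lambda>0$,
$$\nu_\omega(S\cap G)\le\lambda\,\mathbf 1[S\cap U_\omega\ne\emptyset]+\nu_\omega(S\cap G)^2/\lambda.$$
Use (4) for the first term. For the second, drop $I$, average over $\omega$ using (iv), and apply (3):
$$EX\le\lambda\Lambda^4mv\bar K+\frac{\chi}{\lambda|H|}\,E\sum_{h\in G}A(h)\le\Lambda^4m\bar K\Big(\lambda v+\frac{2\chi}\lambda\Big).$$
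Take $\lambda=\sqrt{\chi/v}$, compare the two bounds, and cancel $m\bar K$. ∎

## 4. Theoretical Results

The *Ising model* on a graph has a variable $y_i\in\{0,1\}$ at each vertex. Its features are $y_i$ for each vertex and $y_iy_j$ for each edge. The *Boltzmann machine* is the Ising model on the complete graph. Bernoulli naive Bayes is the Ising model on a star. We write $|z|$ for Hamming weight.

### 4.1. Constructing the Modes

We use two forms of hypercontractivity (O'Donnell, 2014, Chapters 9 and 10).

**(H1)** Under a product measure on bits whose one-bit probabilities are all at least $\gamma$, a polynomial $g$ of degree at most two satisfies $Eg^4\le81\gamma^{-2}(Eg^2)^2$.

**(H2)** Let $y$ be a uniform bit string, and obtain $y'$ by flipping each bit independently with probability $\lambda$. If $T,T'$ have densities $b,b'$, then $\Pr(y\in T,\,y'\in T')\le(bb')^{1/(1+\rho)}$, where $\rho=|1-2\lambda|$. The case $\lambda>1/2$ follows from the usual one by complementing $y'$.

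**Lemma 3.** *Let $\mu$ be a product measure on at most $n$ bits, with one-bit probabilities at least $\gamma$. If $g$ has degree at most two, $E_\mu|e^g-1|\le4\varepsilon$, and $\varepsilon<\gamma^2/1152$, then $\max|g|\le4608\,\varepsilon n/\gamma^3$.*

*Proof.* By (H1) and the Paley–Zygmund inequality, $|g|\ge\|g\|_2/2$ with probability at least $\gamma^2/144$. Also $|e^g-1|\ge\frac12\min(|g|,1)$. Therefore $4\varepsilon\ge\frac{\gamma^2}{288}\min(\|g\|_2/2,1)$, which gives $\|g\|_2\le2304\,\varepsilon/\gamma^2$.

Expand $g$ in the orthonormal products of at most two standardized bits. Each standardized bit has square at most $1/\gamma$. Cauchy–Schwarz then gives $\max|g|\le(1+n/\gamma)\|g\|_2$. ∎

For $\delta\in(0,1)$, put $\sigma=\delta/8$. Fix $\zeta\in(0,\delta/16]$ with $2^{-\delta/(2\zeta)}\le\sigma^2$, and put $d=\lfloor\zeta n\rfloor$. Our modes will be noisy points of a $d$-dimensional cube embedded at random in $H$.

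**Lemma 4.** *For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for all large $n$. Let $mk\le2^{(1-\delta)n}$, let $B,H$ be as in Section 3, and let $\iota:\{0,1\}^d\to H$ be a random injection. Let $z,z'$ be uniform in $\{0,1\}^d$, independent of each other and of $\iota$. Suppose that*

*a. $B$ is a copy of $\{0,1\}^p$, with $(1-\delta/2)n\le p\le n$, on which scores have degree at most two, and $B\cup\{h\}$ is a face for all $h\in H$;*

*b. for every value of $\iota$, the set $B\cup\operatorname{im}\iota$ is a face, scores composed with $\iota$ have degree at most two, and every affine function on $\{0,1\}^d$ equals $g\circ\iota$ for some score $g$ that vanishes on $B$;*

*c. $\iota(z)$ is uniform on $H$, and for all $T\subseteq H$ with $|T|\le k$,*
$$\Pr\big(\iota(z)\in T,\ \iota(z')\in T\big)\le2^{1-d}e^{\sigma^2d}\,|T|/|H|.$$

*Then no static objective with set size at most $k$ $(m,\varepsilon/2,2/3)$-learns the model.*

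*Proof.* The number $\beta=k/|B|$ satisfies $2^{-n}\le\beta\le m\beta\le2^{-\delta n/2}$. Put $\gamma=2\beta^{2/d}$. For large $n$ we have $\gamma_0\le\gamma\le1/2$, where $\gamma_0=2^{-3/\zeta}$.

Let $\omega=(\iota,c)$, with $c\in\{0,1\}^d$ uniform and independent of $\iota$. Writing $j=|z\oplus c|$, define
$$\mu_\omega(\iota(z))=\gamma^j(1-\gamma)^{d-j},\qquad\nu_\omega(\iota(z))=2^{-d}\,\mathbf 1[j\le d/2],$$
$$V_\omega=\{\iota(z):j\le(\tfrac12-\sigma)d\}.$$
We check the four conditions of Lemma 2.

(i) The required faces exist and contain the required distributions, by (a) and (b). Let $P'$ be a member of the face model within distance $\varepsilon$ of $P_\mu$. On each of the two modes, $g=\log(P'/P_\mu)$ has degree at most two, and $E|e^g-1|\le4\varepsilon$ under that mode's product measure. A point mass is the case of zero bits. Lemma 3 gives rigidity with $\Lambda=\exp(4608\,\varepsilon n/\gamma_0^3)$.

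(ii) There are at most $2^d$ labels of positive mass outside $V_\omega$. Each has mass at most $\gamma^{(1/2-\sigma)d}\le2^d\beta^{1-2\sigma}$. Hence
$$m\,\mu_\omega(H\setminus V_\omega)\le2^{2d+2\sigma n}\,m\beta\le2^{-\delta n/8}.$$
Hoeffding's inequality gives $|V_\omega|\le v:=2^de^{-2\sigma^2d}$. Since $c$ and $\iota(z)$ are uniform, all labels of $H$ are equally likely to lie in $V_\omega$.

(iii) If $j\le d/2$, then $\mu_\omega(\iota(z))\ge(\gamma(1-\gamma))^{d/2}\ge(\gamma/2)^{d/2}=\beta$. The measure $E\nu_\omega$ is uniform on $H$ and has total mass at least $1/2$.

(iv) We have $\nu_\omega(T)\le\Pr(\iota(z)\in T\mid\iota)$. So (c) gives $\chi=2^{1-d}e^{\sigma^2d}$.

Thus $\chi v=2e^{-\sigma^2d}$. Choose $\varepsilon<\gamma_0^2/1152$, depending only on $\delta$, so small that $\Lambda^8\le e^{\sigma^2d/4}$ for large $n$. Then $192\Lambda^8\sqrt{\chi v}\le192\sqrt2\,e^{-\sigma^2d/4}<1$ for large $n$, and Lemma 2 applies. ∎

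### 4.2. Boltzmann Machines

To handle large sets, we scatter the embedded cube so that a fixed set rarely contains two of its points. We do this by copying each coordinate of the cube into a random block of variables.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for all large $n$. If a static objective with set size at most $k$ $(m,\varepsilon,2/3)$-learns the Boltzmann machine on $n$ variables, then*
$$mk>2^{(1-\delta)n}.$$

*Proof.* Suppose $mk\le2^{(1-\delta)n}$. We verify the hypotheses of Lemma 4.

Write labels as $(s,z,y)\in\{0,1\}\times\{0,1\}^d\times\{0,1\}^p$, with $p=n-d-1$. The scores are the polynomials of degree at most two. Let $B=\{s=0,z=0\}$ and $H=\{s=1\}$. For $h=(1,z^*,y^*)$, the score
$$(1-s)|z|+s|z\oplus z^*|+s|y\oplus y^*|$$
is nonnegative with zero set $B\cup\{h\}$. This gives (a).

Choose $b\in\{0,1\}^p$ and a map $\pi:[p]\to[d]$ uniformly and independently. Put
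$$\iota(z)=\big(1,\ z,\ (b_i\oplus z_{\pi(i)})_{i\le p}\big).$$
With $\tilde y_i=y_i\oplus b_i$, which is affine in $y_i$, consider the score
$$(p+1)(1-s)|z|+\sum_{i=1}^p\big(s\tilde y_i+z_{\pi(i)}-2z_{\pi(i)}\tilde y_i\big).$$
It vanishes on $B$. It is at least $1$ if $s=0$ and $z\ne0$. If $s=1$, it counts the indices with $\tilde y_i\ne z_{\pi(i)}$. So $B\cup\operatorname{im}\iota$ is a face. The map $\iota$ is affine, and the scores $s,z_1,\dots,z_d$ vanish on $B$. This gives (b).

For (c), $\iota(z)$ is uniform on $H$ because $b$ is uniform. Let $\beta_z$ be the density of $\{y:(1,z,y)\in T\}$ in $\{0,1\}^p$. Then $\beta_z\le\beta=k/2^p$ and $E\beta_z=|T|/|H|$. Given $z$ and $z'$, the last components of $\iota(z)$ and $\iota(z')$ are distributed as in (H2), with $\lambda=|z\oplus z'|/d$. So both labels lie in $T$ with probability at most
$$(\beta_z\beta_{z'})^{1/(1+\rho)}\le\sqrt{\beta_z\beta_{z'}}\;\beta^{(1-\rho)/2}\le\frac{\beta_z+\beta_{z'}}2\,\big(\beta^\lambda+\beta^{1-\lambda}\big).$$
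The string $z\oplus z'$ is uniform and independent of each of $z,z'$ separately. The expectation of the right side is therefore
$$2^{1-d}\,(1+\beta^{1/d})^d\,|T|/|H|.$$
Finally, $\beta^{1/d}\le2^{-\delta/(2\zeta)}\le\sigma^2$. ∎

### 4.3. Dynamic Programming

Vickrey et al. note that dynamic programming can sometimes sum over an exponentially large set. On the complete graph this does not avoid Theorem 1.

A *sum-product circuit for $S$* has as inputs positive constants and indeterminate edge potentials $\phi_{ij}(a,b)$. It uses two-input addition and multiplication gates to compute the polynomial $\sum_{y\in S}\prod_{i<j}\phi_{ij}(y_i,y_j)$. Node potentials are absorbed into the edge potentials.

**Corollary 1.** *Theorem 1 remains true if the bound on set size is replaced by the assumption that every set with positive weight has a sum-product circuit with at most $k$ gates.*

*Proof.* We show that $|S|\le k$ when $n\ge3$. The argument is the parse-tree method of Jerrum & Snir (1982), as applied to treewidth by Komarath et al. (2020).

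For each $y\in S$, choose a parse tree for its monomial, keeping both inputs of each product and one input of each sum. Its non-constant leaves correspond one-to-one to the edges $ij$. For each vertex $i$, consider the subtree spanned by the leaves of edges at $i$. Any two of these subtrees share a leaf, so by the Helly property all of them share a node. This node is not a leaf, since $n\ge3$. Removing it cuts the tree into at most three pieces, and every vertex has edges in at least two of them.

Suppose that $y$ and $y'$ have this node at the same gate. Replace one piece of the tree for $y$ by the corresponding piece for $y'$. The result is a parse tree. There are no cancellations, so its monomial belongs to some $y''\in S$. In particular, the new piece covers the same edges as the old one. Given $i$, do this with a piece that contains an edge at $i$. An untouched piece also contains one, so $y'_i=y''_i=y_i$. Hence $y=y'$, and distinct labels use distinct gates. ∎

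### 4.4. Sparse Networks

For small sets no scattering is needed, and the lower bound extends to very simple graphs.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for all large $n$. Let a graph have a connected vertex set $W$ with $n$ neighbors outside $W$. If a static objective with set size at most $2^{\varepsilon n}$ $(m,\varepsilon,2/3)$-learns the Ising model on this graph, then $m\ge2^{(1-\delta)n}$.*

*Proof.* Pass to the face on which the variables of $W$ share a value $s$, the $n$ neighbors $y$ are free, and all other variables are zero. On this face the scores have degree at most two in $(s,y)$, and they include $s$ and every $sy_i$.

Let $B=\{s=0\}$ and $H=\{s=1\}$. Let $\iota(z)$ have $s=1$ and $y=(z,b)$, with $b$ uniform in $\{0,1\}^{n-d}$. Sums of scores $s\cdot(y_i\oplus y_i^*)$ define the faces needed in Lemma 4. The scores $s,sy_1,\dots,sy_d$ supply the affine functions. So (a) and (b) hold.

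The label $\iota(z)$ is uniform on $H$, and $\Pr(\iota(z')\in T\mid\iota)\le k2^{-d}$. So (c) holds if $k\le e^{\sigma^2d}$, which is true for $k\le2^{\varepsilon n}$ with $\varepsilon$ small. Apply Lemma 4 with $\delta/2$ in place of $\delta$, and take $\varepsilon\le\delta/2$. ∎

For naive Bayes, $W$ is the class variable and $n$ is the number of features. For an $L\times L$ grid, the top row together with every third column gives $n=(2/3-o(1))L^2$.

### 4.5. A Matching Upper Bound

The trade-off of Theorem 1 is attained by an objective that makes no use of the model's structure.

**Theorem 3.** *Consider any log-linear model with $R\ge1$ features and $N$ labels. Let $2\le k\le N$ and $0<\varepsilon\le1/2$. The objective that weights all sets of size $k$ equally $(m,\varepsilon,0.95)$-learns the model whenever*
$$m\ge c\,\frac{RN}{k\varepsilon^2}\log\frac N\varepsilon,$$
*where $c$ is an absolute constant.*

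*Proof.* We follow the usual affinity and covering argument for likelihood ratios (Wong & Shen, 1995). We may assume $R\le N$. Scale the common weight to $w=\binom{N-1}{k-1}^{-1}$. The sets containing a given label then have total weight $1$, and those containing a given pair have total weight $\kappa=(k-1)/(N-1)$. Write $P=P_{\theta^*}$, and call $\theta$ *bad* if $\mathrm{TV}(P_\theta,P)>\varepsilon$.

*A single parameter.* Fix a bad $\theta$ and write $Q=P_\theta$. Let $\rho_S=\sum_{y\in S}\sqrt{P(y|S)Q(y|S)}$. Lagrange's identity and $Q(S)\le1$ give
$$P(S)(1-\rho_S^2)\ge\sum_{\{y,y'\}\subseteq S}\Big(\sqrt{P(y)Q(y')}-\sqrt{P(y')Q(y)}\Big)^2,$$
with equality for $S=\mathcal Y$. Summing over $S$,
$$\sum_SwP(S)(1-\rho_S)\ge\tfrac\kappa2(1-\rho_{\mathcal Y}^2)\ge\tfrac\kappa2\,\mathrm{TV}(P,Q)^2.$$
By Jensen's inequality and independence,
$$E\,e^{(C(\theta;D)-C(\theta^*;D))/2}\le\Big(\sum_SwP(S)\rho_S\Big)^m\le e^{-m\kappa\varepsilon^2/2}.$$
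Therefore
$$\Pr\big(C(\theta;D)\ge C(\theta^*;D)-4\big)\le e^{2-m\kappa\varepsilon^2/2}.\tag{5}$$

*A net.* Put $\tau=N^{-1}e^{-(40m\log N+1)/\kappa}$ and $L=\log(Nm/\tau)$. Call a label *large* for $\theta$ if $P_\theta(y)\ge e^{-L}$. The functions $\log P_\theta+L$ lie in a vector space of dimension at most $R+1$. By Sauer's lemma, there are at most $(N+1)^{R+1}$ possible sets of large labels.

For each such set, take a maximal family of bad parameters having that set of large labels, whose log-probabilities on it are pairwise $1/m$-separated in the maximum norm. By comparing volumes, the family has at most $(1+2Lm)^{R+1}$ members. The union of these families is a net of size $(Nm)^{O(R)}$.

*Approximation.* The entropy of $P$ is at most $\log N$. So, by Markov's inequality, $C(\theta^*;D)\ge-40m\log N$ with probability at least $39/40$. Suppose that this holds and that $C$ is not $\varepsilon$-accurate. Then some bad $\theta$ has $C(\theta;D)\ge C(\theta^*;D)-1$.

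Every example has $P_\theta(y^i)\ge\tau$. This is clear if $y^i$ is a most probable label. Otherwise the sets containing both $y^i$ and a fixed most probable label give $C(\theta;D)\le\kappa\log(NP_\theta(y^i))$.

Let $\theta'$ be a net point with the same large labels as $\theta$, and log-probabilities within $1/m$ on them. For $S\ni y^i$,
$$P_{\theta'}(y^i)\ge e^{-1/m}P_\theta(y^i),\qquad P_{\theta'}(S)\le e^{1/m}P_\theta(S)+\tau/m\le e^{2/m}P_\theta(S).$$
Thus $C(\theta';D)\ge C(\theta^*;D)-4$. By (5) and a union bound over the net, this has probability at most $1/40$ for the stated $m$. ∎

For Boltzmann machines and fixed $\varepsilon$, this gives $m=O(n^32^n/k)$. The case $k=2^n$ is maximum likelihood, with $O(n^3)$ examples.

## 5. A Model with Twelve Parameters

The preceding lower bounds use a growing number of parameters and lose a factor $2^{\delta n}$. We now give a model in which neither happens.

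### 5.1. The Construction

Fix $\alpha\in(0,1)$. Let $\mathcal Y=B\cup H$, where $|B|=N$ and $H$ consists of four groups of sizes $3,4,3,4$. Let $\Xi$ be the space of vectors $\xi\in\mathbb R^H$ whose four group sums lie in the span of
$$\mathbf s_1=(2+\alpha,\ 3+\alpha,\ 3,\ 4),\qquad\mathbf s_2=(3,\ 4,\ 2+\alpha,\ 3+\alpha).$$
This space has dimension $12$. The model gives unnormalized probability $1$ to each label of $B$ and $e^{\xi_h}$ to each $h\in H$, for $\xi\in\Xi$. It has two useful kinds of subsets.

A nonempty set $E\subseteq H$ is *free* if it omits a label from every group. Then $B\cup E$ is a face: distribute the sums $\mathbf s_1$ evenly over the omitted labels to obtain a defining score. The coordinates of $\xi$ on $E$ are unconstrained, since the omitted labels can absorb the group sums.

A *hidden pair* $U$ has one label from each of the first two groups, or one from each of the last two. Write $V=H\setminus U$. The vector $g_U$ that equals $1$ on $V$ and $\alpha$ on $U$ has group sums $\mathbf s_1$ or $\mathbf s_2$, so it lies in $\Xi$.

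Moreover, $\xi\in\Xi$ is determined by its restriction to $V$. If that restriction is zero, then the two groups that miss $U$ have sum zero. The vectors $(3,4)$ and $(2+\alpha,3+\alpha)$ have determinant $1-\alpha\neq0$. So all four sums vanish, and $\xi=0$.

**Theorem 4.** *Maximum likelihood $(m,\varepsilon,0.95)$-learns this model whenever $m>560/\varepsilon^2$. However, for every $\alpha\in(0,1)$ there is $\varepsilon>0$ such that, for all $N$, a static objective with set size at most $N^\alpha$ can $(m,\varepsilon,0.95)$-learn it only if $m>\varepsilon N^{1-\alpha}$.*

By Theorem 3, $O(N^{1-\alpha}\log N)$ examples suffice at this set size and error.

### 5.2. Proof of Theorem 4

**Maximum likelihood.** Merge $B$ into one cell, leaving $15$ cells. This preserves distances within the model, and maximizing likelihood minimizes the KL divergence from the empirical cell distribution. At the truth, this divergence is at most the $\chi^2$ divergence, whose mean is $14/m$. With probability at least $0.95$ it is therefore below $\varepsilon^2/2$. By Pinsker's inequality, the empirical distribution is then within $\varepsilon/2$ of the truth, and every model farther than $\varepsilon$ from the truth has divergence above $\varepsilon^2/2$.

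**Test distributions.** If the lower bound fails, there is a sequence of successful objectives with $\varepsilon\to0$ and $m\beta\to0$, where $\beta=N^{\alpha-1}$. Lemma 1 gives $m\to\infty$, so $N\to\infty$. Every set with positive weight has $r_S\le\beta$. Fix a small $t\in(0,1)$. Below, $o(\cdot)$ refers to the sequence with $t$ fixed, and constants in $O(\cdot)$ depend only on $\alpha$.

Write $x_h=e^{\xi_h}/N$, with $x_h=0$ off the face in use, and $x(S)=\sum_{h\in S\cap H}x_h$. Then $P(h\mid S)=x_h/(x(S)+r_S)$. We use three kinds of test distribution.

1. For a free set $E$, take $x_h=1/|E|$ on the face $B\cup E$.
2. For a hidden pair $U$, take $\xi=\log(N/12)\,g_U$. Then $x_h=1/12$ on $V$ and $x_u=12^{-\alpha}\beta$ on $U$.
3. Starting from the second kind, choose $u\in U$ and two other labels $q,q'$ in its group. Multiply $x_q$, $x_{q'}$ and $x_u$ by $t$, $2-t$ and $1/(t(2-t))$ respectively. This preserves the group sums.

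Call the labels in $E$ or $V$ *visible*. Their $x_h$ are constants that sum to $1$. A label of $U$ appears in the data with probability $o(1)$, so we may condition on its absence and use the coupling of Section 3.

A test *passes* if the objective is accurate and each visible label is observed $n_h=(1+o(1))mx_h/2$ times. Each test passes with probability at least $0.95-o(1)$. Hence any $18$ tests pass together with positive probability.

When a test passes, a maximizer $\hat x$ exists by compactness, and $\hat x_h=(1+o(1))x_h$. For visible labels this follows from accuracy. For labels of $U$ it follows because $\xi$ is a fixed linear function of its restriction to $V$.

**The balance equations.** Define the non-random quantities
$$K_h=\frac m2K(h),\qquad M=\max_hK_h>0,\qquad J=m\beta\sum_{h\in H}\ \sum_{S:\,|S\cap H|\ge2}w(h,S).$$
Suppose the test for a free set $E$ passes, and apply (1) to the indicator of $E$. The examples in $B$ contribute $(1+o(1))A(E)$. This must equal $\sum_{h\in E}n_h\sum_Sw(h,S)\,r_S/(\hat x(S)+r_S)$. For singletons and for general $E$, respectively, we obtain
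$$A(h)=(1+o(1))K_h,\qquad A(E)\ge\sum_{h\in E}K_h-J-o(M).\tag{6}$$
The inequality comes from keeping only the sets with $|S\cap H|=1$.

If a test of the second or third kind passes, then (1) applied to $g_U$ gives
$$\sum_Sa_S\frac{\hat x(S\cap V)+\alpha\hat x(S\cap U)}{\hat x(S)+r_S}=\sum_{h\in V}n_h\sum_Sw(h,S)\frac{r_S+(1-\alpha)\hat x(S\cap U)}{\hat x(S)+r_S}.\tag{7}$$

**Sets with two labels of $H$ carry little weight.** Fix distinct $h,u\in H$. Choose a hidden pair that contains $u$ but not $h$, and a test of the third kind for $u$ with $q\ne h$. Consider an outcome in which this test and all $14$ singleton tests pass.

By (6), the left side of (7) is at most $A(H)\le(14+o(1))M$. On the right side, $n_h\ge(1-o(1))m/24$ and $\hat x_u\ge(1-o(1))\beta/(24t)$, and all denominators are at most $1+o(1)$. Hence $m\beta\sum_{S\ni u}w(h,S)=O(t)M$. This inequality involves no random quantities, so we may sum it over $h$ and $u$:
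$$J=O(t)M.\tag{8}$$

**The contradiction.** Choose $u$ with $K_u=M$, and a hidden pair $U$ containing it. For $j=1,2,3$, let $E_j$ be the free set that omits the $j$th label of each group. Every pair of labels in $H$ lies in some $E_j$. Consider an outcome in which the $14$ singleton tests, the three tests for the $E_j$, and the test of the second kind for $U$ all pass. By (6) and (8),
$$\sum_{S:\,|S\cap H|\ge2}a_S\le\sum_{j=1}^3\Big(\sum_{h\in E_j}A(h)-A(E_j)\Big)\le O(t)M+o(M).$$
So for each $h$, the sets with $S\cap H=\{h\}$ have total $a_S$ at least $K_h-O(t)M-o(M)$.

Keep only these sets on the left side of (7). Their coefficient is $1-o(1)$ for $h\in V$. For $h=u$ it is eventually at least $\alpha/14$, since $x_u\ge\beta/12$ and $r_S\le\beta$. The left side is thus at least
$$\sum_{h\in V}K_h+\frac{\alpha M}{14}-O(t)M-o(M).$$
On the right side, use $\hat x(S)\ge\hat x_h$ and $\hat x(U)\le(2+o(1))\beta$. This bounds it by
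$$(1+o(1))\Big(\sum_{h\in V}K_h+J\Big)\le\sum_{h\in V}K_h+O(t)M+o(M).$$
Hence $\alpha/14\le O(t)+o(1)$, which is false for small $t$. ∎

## 6. Discussion and Related Work

Liang & Jordan (2008) compare the asymptotic variances of composite likelihoods, and Dillon & Lebanon (2010) study how randomized composite likelihoods trade variance for computation. Marlin & de Freitas (2011) place non-local contrastive objectives in a common asymptotic framework, but do not analyze them further. Bradley & Guestrin (2012) and Li et al. (2024) give finite-sample upper bounds that depend on eigenvalue or approximate tensorization constants. Our results limit the worst-case guarantee in total variation for every static choice of components and weights.

The closest negative results we know concern narrower classes of objectives. Koehler et al. (2023) show that score matching is asymptotically inefficient when the distribution has a sparse cut and the features are rich enough. Lee et al. (2023) prove a lower bound for noise-contrastive estimation with Gaussian noise. Cai & Shi (2026) show that masked prediction with large visible contexts can have exponentially small population excess risk while giving the modes the wrong weights.

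Like Koehler et al. and Cai & Shi, we use distributions with separated modes. In their examples the objective barely compares the modes. A small excess risk alone does not show that the empirical maximizer is wrong: on a face with two labels, a comparison of any positive symmetric weight gives the maximum likelihood estimate. Our bounds apply to the maximizer itself, and to objectives that compare the modes as strongly as the designer wishes. The underlying effect, an expectation carried by events too rare to sample, is familiar from importance sampling (Chatterjee & Diaconis, 2018).

The results have several limits. The error $\varepsilon(\delta)$ is independent of $n$ but very small, and we have not optimized it. The hard distributions have large parameters. Some such condition is necessary, since constrained logistic regression learns Ising models with bounded total weight at each vertex from polynomially many examples (Wu et al., 2019). Definition 1 includes neither regularizers nor importance weights inside a contrastive partition function, such as those of ranking noise-contrastive estimation (Ma & Collins, 2018). Whether fixed importance weights can improve on Theorem 1 remains open.

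Finally, our bounds do not apply to dynamic objectives, whose weights depend on the data. Lemma 3 of Vickrey et al. shows that pairs weighted according to a distribution in the model reproduce the likelihood gradient at that distribution. With weights taken from the maximum likelihood estimate, when it exists, that estimate therefore maximizes an objective made only of pairs. On the models studied here, no static weighting of small sets comes close to its sample complexity.
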